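# The Price of a Wrong Worldview: Long-Run Persuasion of a Myopic, Misspecified Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with commitment power advises a myopic Bayesian receiver on a long sequence of finite decision problems with i.i.d. states. Each action is uniquely optimal at some belief. The receiver gets feedback after each decision and holds a wrong *worldview*: any model of the states whose one-step predictions are bounded away from zero and which diverges from the truth at a relative entropy rate $I>0$. When the sender knows the states in advance, we show that an outcome is attainable in the long run if and only if its relative entropy distance from obedience, seen through the feedback, is at most $I$. Every such worldview therefore strictly benefits the sender, unless she gets her first best anyway. For i.i.d. worldviews, we also characterize what she can attain when she learns the states only as they arrive.

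**Keywords:** Bayesian persuasion; misspecified learning; correlation neglect; relative entropy

**JEL Classification:** C73, D82, D83, D91

## 1 Introduction

In Bayesian persuasion, the sender (she) is limited by the fact that the receiver (he) has a correct model of the world. She can induce only *obedient* outcomes, in which each action is optimal given the states in which it is taken (Kamenica and Gentzkow, 2011). What replaces this limit when his model is wrong?

For a single decision, the answer depends on the direction of his error. Senkov and Kerman (2024) study a receiver with a *simplistic worldview*, who treats two dependent dimensions of the state as independent. In their binary model, neglecting negative dependence hurts him, whereas neglecting positive dependence protects him.

A worldview, however, is applied to many decisions, and the receiver sees how they turn out. This creates two opposing forces. His errors compound, which the sender can exploit by linking her recommendations. But bad advice also leaves a record, from which he learns.

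In this paper, we find the exact balance between these forces for a committed sender and a myopic receiver who face many finite problems with i.i.d. states. Let $I$ be the rate at which the states accumulate evidence against the worldview. For a simplistic worldview, $I$ is the mutual information between the dimensions. Let $d(P)$ be the rate at which the receiver's record under an outcome $P$ accumulates evidence that his advice is not obedient. Under the regularity conditions of Section 2, if $I>0$ and the sender knows the states in advance, then

$$P\text{ is attainable in the long run}\iff d(P)\le I .$$

This is Theorem 1. It allows any payoffs for the sender and any feedback. It covers wrong priors, Bayesian learning within a misspecified family, and belief in spurious serial dependence. The worldview matters only through the number $I$, so the direction of the error is irrelevant. Theorem 2 gives the corresponding characterization for i.i.d. worldviews when the sender observes each state only as it arrives.

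### 1.1 Illustrative example

We use the example of Senkov and Kerman (2024). A company earns 1 if it continues a profitable project or terminates a loss-making one. Its consultant earns 1 if it continues a sustainable project or terminates an unsustainable one. All other payoffs are 0. The true distribution is below, with the product of its marginals in parentheses.

| | Loss-making | Profitable |
|---|---|---|
| Unsustainable | 0.25 (0.21) | 0.10 (0.14) |
| Sustainable | 0.35 (0.39) | 0.30 (0.26) |

Suppose that many independent projects arrive one at a time. The company believes in the product distribution and learns each project's profitability after deciding on it. Consider two rules.

- The *selfish* rule recommends continuing exactly the sustainable projects. These make up $3/4$ of the profitable projects and $7/12$ of the loss-making ones.
- The *honest* rule ignores sustainability. It recommends continuing with probability $3/4$ if the project is profitable and $1/2$ if it is loss-making. This rule is obedient.

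Roughly, the consultant commits to the following plan. After an initial phase of obedient advice, she uses the selfish rule as long as past projects look like draws from the true distribution. Otherwise she uses the honest rule.

Her test is in fact passed with probability close to 1. The company regards passing as a fluke, whose probability decays at the exponential rate $I\approx0.0150$ per project. Its own record does favor the selfish rule, but only at the rate

$$0.6\left(\tfrac7{12}\log\tfrac76+\tfrac5{12}\log\tfrac56\right)\approx0.0084 .$$

The second rate is smaller. The company thus remains almost sure that the advice is honest, and keeps following it. The resulting payoffs per project are as follows.

| | Consultant | Company |
|---|---|---|
| Rational company, any number of projects | 0.95 | 0.60 |
| Naive company, one project | 0.907 | 0.643 |
| Naive company, limit of many projects | 1 | 0.55 |

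The worldview that protects the company on one project gives the consultant her first best on many. The company would earn more, namely 0.60, with no advice at all.

### 1.2 Related literature

First, we contribute to persuasion with wrong or heterogeneous beliefs. Alonso and Câmara (2016) solve the one-shot problem with heterogeneous priors, and Galperti (2019) lets surprising evidence change the receiver's prior. The welfare question we take up is that of Senkov and Kerman (2024). Levy, Moreno de Barreda and Razin (2022) obtain full manipulation of a receiver who neglects correlation between many messages. Our receiver understands the signal perfectly, and feedback limits manipulation. In Schwartzstein and Sunderam (2021), a poorly fitting default model also gives a persuader room, but she proposes models rather than designing signals.

Second, we contribute to repeated persuasion. Li and Lin (2026) study i.i.d. states and heterogeneous priors with a forward-looking receiver, whose future information can depend on his actions. Our signals do not respond to actions, so they offer no rewards or punishments. Ko (2025) studies a stationary signal that receivers may come to distrust, and Jain and Perchet (2024) study receivers who use calibration tests or learning algorithms. Linking independent problems is the theme of Jackson and Sonnenschein (2007). Entropy constraints appear, under a common prior, in Gossner, Hernández and Neyman (2006) and Le Treust and Tomala (2019), where they express limits on communication. Our value formula has the same Lagrangian form as that of Le Treust and Tomala.

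Third, we contribute to misspecified learning (Berk, 1966; Esponda and Pouzo, 2016; Fudenberg, Lanzani and Strack, 2021). There, long-run behavior is governed by the models that minimize relative entropy from the truth. In Theorem 1, only the minimized value matters. Li and Pei (2020) find the maximal gain of a principal from an agent's misperceived time lag in a binary model, using a constraint on the drift of a likelihood ratio.

Our upper bound adapts the chain-rule argument that Gossner (2011) uses for reputation bounds. Our likelihood-ratio tests use the change of measure behind Stein's lemma (Cover and Thomas, 2006). To our knowledge, the two characterizations and the signals that attain them are new.

## 2 Preliminaries

### 2.1 The model

The sets of states $\Omega$, actions $A$ and feedback values $Y$ are finite. The receiver's utility is $u(a,\omega)$ and the sender's is $v(a,\omega)$. Throughout, we assume that **each action is the receiver's unique best reply to some belief**.

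There are $T$ periods. The states $\omega_1,\omega_2,\dots$ are i.i.d. with law $\mu$, and we write $\omega^t=(\omega_1,\dots,\omega_t)$. Logarithms are natural, and $D(p\|q)=\sum_xp(x)\log\frac{p(x)}{q(x)}$.

**Worldviews.** A *worldview* is a probability measure $\hat\mu$ on state sequences that satisfies two conditions.

1. There is $b>0$ with $\hat\mu(\omega_t\mid\omega^{t-1})\ge b$ for all $t$ and $\omega^t$.
2. There is a constant $I$, the *divergence rate*, such that almost surely under the truth
$$\frac1t\log Z_t\to I,\qquad\text{where } Z_t=\frac{\prod_{s\le t}\mu(\omega_s)}{\hat\mu(\omega^t)},\quad Z_0=1 .$$

An *i.i.d. worldview* with full-support prior $\nu$ has $I=D(\mu\|\nu)$. It is *simplistic* if $\omega=(\sigma,\rho)$ and $\nu(\sigma,\rho)=\mu(\sigma)\mu(\rho)$. Then $I$ is the mutual information between $\sigma$ and $\rho$.

A *learner* believes that the states are i.i.d. with an unknown law. His prior over that law has compact support $\Theta$ in the interior of $\Delta(\Omega)$. Average log-likelihoods converge uniformly on $\Theta$, so $I=\min_{\nu\in\Theta}D(\mu\|\nu)$. A Markov chain with positive initial and transition probabilities is a further example of a worldview.

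**Signals and timing.** The sender knows $\mu$ and $\hat\mu$. She publicly commits to a finite message set $M$ and a *signal* $\pi:\Omega^T\to\Delta(M^T)$. The signal is *real-time* if, for each $t$, the law of $m^t$ depends only on $\omega^t$.

In period $t$ the receiver sees $m_t$, chooses $a_t$, and then sees feedback $y_t$ drawn from $\varphi(\cdot\mid\omega_t,a_t)$. The feedback could be the state, one of its dimensions, his payoff, or nothing. His history is $h_t=(m_s,a_s,y_s)_{s\le t}$.

He knows $\pi$ and $\varphi$ and updates $\hat\mu$ by Bayes' rule. His choice rule is *myopic*: $a_t$ maximizes his expectation of $u(a_t,\omega_t)$ given $(h_{t-1},m_t)$. If $\varphi$ does not depend on the action, this is also optimal for a patient receiver.

**Outcomes.** Let $\mathbb P$ be the true law of play and $\hat{\mathbb P}$ the law that the receiver perceives. The *outcome* is

$$P_T(\omega,a)=\frac1T\sum_{t=1}^T\mathbb P(\omega_t=\omega,\ a_t=a).$$

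It lies in the set $\mathcal P$ of laws on $\Omega\times A$ with state marginal $\mu$, and it determines both players' true average payoffs. We call $P\in\mathcal P$ *attainable* if $P_T\to P$ for some sequence of signals and myopic choice rules, one for each $T$. It is *attainable in real time* if these signals can be taken to be real-time.

### 2.2 Benchmark

A law $Q$ on $\Omega\times A$ is *obedient* if

$$\sum_\omega Q(\omega,a)\,[u(a,\omega)-u(a',\omega)]\ge0\qquad\text{for all }a\ne a',$$

and *strictly obedient* if all these inequalities are strict. Let $\mathcal O$ be the set of obedient laws, and $\mathcal O(\nu)$ the set of those with state marginal $\nu$. These sets are convex and compact.

**Lemma 1.** *If the receiver is rational, meaning that he knows the true law of the states, then for every $T$ the set of outcomes is $\mathcal O(\mu)$.*

Linking is therefore worthless against a rational receiver. The sender's value is $V^*=\max_{P\in\mathcal O(\mu)}E_Pv$. We denote her first-best payoff by $\bar V=E_\mu\max_av(a,\omega)$.

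## 3 Optimal persuasion when the worldview is wrong

The *record* of a law $Q$ on $\Omega\times A$ is the induced law of what the receiver sees,

$$Q^\varphi(a,y)=\sum_\omega Q(\omega,a)\varphi(y\mid\omega,a).$$

We measure the distance of an outcome from obedience in two ways:

$$d(P)=\min_{Q\in\mathcal O}D(P^\varphi\|Q^\varphi),\qquad d_\nu(P)=\min_{Q\in\mathcal O(\nu)}D(P^\varphi\|Q^\varphi).$$

Both functions are convex and lower semicontinuous, because $D$ has these properties jointly in its arguments. The next lemma says that the receiver's record cannot contain more evidence than the states do.

**Lemma 2.** *Every outcome satisfies $d(P_T)\le\frac1T\mathbb E\log Z_T$, and the right-hand side tends to $I$. If the worldview is i.i.d. with prior $\nu$ and the signal is real-time, then $d_\nu(P_T)\le I$.*

Our main result is that a sender who knows the states in advance faces no other constraint.

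**Theorem 1.** *Consider any worldview with $I>0$ and any feedback. An outcome $P\in\mathcal P$ is attainable if and only if $d(P)\le I$. The signals that attain it work for every myopic choice rule.*

To see the idea, let $Q$ be the obedient law closest to $P$, and divide time into blocks. The signal secretly selects a *scenario*, with probabilities that depend on the states. In scenario $j$, the sender follows $P$ before block $j$, follows $Q$ during block $j$, and then falls silent. In one final scenario she follows $P$ throughout.

Under the truth, the final scenario is almost certain. Under the worldview, each scenario is much less likely than the one before it. During block $j$ the receiver therefore believes in scenario $j$. He concedes that past advice was bad, but is confident that current advice is good. When messages continue after the block, he moves to scenario $j+1$ and reasons in the same way.

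For this belief to withstand the feedback within a block, the perceived probabilities of the scenarios must fall at rate $d(P)$ per period. The final scenario cannot be made much less likely than $e^{-IT}$. So there is room for the whole chain when $d(P)\le I$.

The theorem yields a concavification formula. Let $B_a$ be the set of beliefs at which $a$ is optimal. Let $\varphi_a(\beta)=\sum_\omega\beta(\omega)\varphi(\cdot\mid\omega,a)$, and put

$$c_a(\beta)=\min_{\beta'\in B_a}D\big(\varphi_a(\beta)\,\|\,\varphi_a(\beta')\big).$$

**Proposition 1.** *We have $d(P)=\sum_aP(a)\,c_a(P(\cdot\mid a))$. If $I>0$, the sender's optimal average payoff converges, as $T\to\infty$, to*

$$V(I)=\max_{P\in\mathcal P:\ d(P)\le I}E_Pv=\min_{\lambda\ge0}\big\{\lambda I+\operatorname{cav}v_\lambda(\mu)\big\},$$

*where $v_\lambda(\beta)=\max_a\{E_\beta v(a,\omega)-\lambda c_a(\beta)\}$ and $\operatorname{cav}$ denotes the concave envelope.*

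The sender thus splits the true prior into posteriors as usual. She can then obtain any action $a$ at any posterior $\beta$ by paying $c_a(\beta)$ out of a budget $I$.

We now turn to real-time signals and an i.i.d. worldview with prior $\nu$. Let $L(\omega)=\mu(\omega)/\nu(\omega)$. We call the feedback *revealing* if the action and the feedback determine $L$:

$$\varphi(y\mid\omega,a)\,\varphi(y\mid\omega',a)>0\ \Longrightarrow\ L(\omega)=L(\omega').$$

**Theorem 2.** *Let the worldview be i.i.d. with prior $\nu$, and let $P\in\mathcal P$.*

*(i) If the feedback is not revealing, $P$ is attainable in real time if and only if $d_\nu(P)\le I$.*

*(ii) If the feedback is revealing, $P$ is attainable in real time if and only if it is an outcome of the one-period game, that is, $P(\omega,a)=L(\omega)Q(\omega,a)$ for some $Q\in\mathcal O(\nu)$.*

In case (i), the only effect of losing advance information is that the receiver's explanation $Q$ must agree with his prior. The example falls under this case, with $d_\nu(P)\le0.0084<I$. In case (ii), the sender never holds private evidence against the worldview, and linking is again worthless.

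## 4 Welfare implications of a wrong worldview

We first compare worldviews and forms of feedback when the sender knows the states in advance.

**Proposition 2.** *Suppose $\mu$ is not a point mass, and consider worldviews with positive divergence rates.*

*(i) One worldview gives the sender a weakly higher limit payoff than another for all $(A,u,v,\varphi)$ if and only if its divergence rate is weakly higher.*

*(ii) Garbling the feedback weakly enlarges the attainable set. With no feedback, every $P\in\mathcal P$ is attainable.*

These worldviews are thus completely ordered by how far they can be exploited. We next compare them with rationality.

**Proposition 3.** *Suppose $I>0$ and $V^*<\bar V$.*

*(i) For every worldview and feedback, $V(I)>V^*$.*

*(ii) If the worldview is simplistic and $u$ and $\varphi$ depend on the state only through $\rho$, the sender also attains strictly more than $V^*$ in real time.*

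*(iii) Suppose there are two actions. In both (i) and (ii), every sender-optimal attainable outcome gives the receiver strictly less than his no-information payoff $\max_aE_\mu u(a,\omega)$. A rational receiver always gets at least this payoff.*

The protection found by Senkov and Kerman (2024) is therefore reversed in the long run if the receiver observes only his own dimension. It is also reversed if the sender knows the states in advance. By Theorem 2(ii), it survives if he observes both dimensions and she acts in real time.

What does protect the receiver is to consider the truth possible. A learner with $\mu\in\Theta$ has $I=0$. If he observes the dimension on which his utility depends, then $d(P)=0$ implies that $P$ is obedient. By Lemma 2, the sender then gets at most $V^*$ in the limit, however little prior weight he places near $\mu$.

## 5 Conclusion

When a committed sender knows a long sequence of i.i.d. states in advance, a myopic receiver's misspecification acts as a budget. It replaces obedience with the constraint $d(P)\le I$, where $I>0$ is the divergence rate of his worldview. For i.i.d. worldviews and feedback that is not revealing, the same budget is available in real time, with $d_\nu$ in place of $d$.

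These are limit results, and the horizon needed may be long when $I$ is small. They also assume that the receiver keeps his worldview after histories that he considers very unlikely. We leave open the real-time problem for general worldviews.

## Appendix A Proofs

We use the chain rule, joint convexity and the data-processing inequality for $D$ (Cover and Thomas, 2006). We also use two standard tail bounds.

- *Hoeffding's inequality.* A sum of $k$ independent variables, each with range at most $B$, exceeds its mean by $x>0$ with probability at most $e^{-2x^2/(kB^2)}$.
- *Doob's inequality.* A nonnegative martingale with mean $p$ reaches level $x>0$ with probability at most $p/x$.

We write $Q(\omega)$, $Q(a)$, $Q(a\mid\omega)$ and $Q(\omega\mid a)$ for marginals and conditionals. Conditionals on null events are chosen arbitrarily.

Given the states, play has the same law under $\mathbb P$ and $\hat{\mathbb P}$. Hence $d\mathbb P/d\hat{\mathbb P}=Z_T$. For a history $h=h_{t-1}$ with $\mathbb P(h)>0$, let $P_h$ and $Q_h$ be the conditional laws of $(\omega_t,a_t)$ given $h$ under $\mathbb P$ and $\hat{\mathbb P}$. Summing the receiver's optimality conditions over $m_t$ gives $Q_h\in\mathcal O$. Also,

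$$P_T=\frac1T\sum_t\sum_{h=h_{t-1}}\mathbb P(h)P_h .$$

Let $Q_T\in\mathcal O$ be the average of the $Q_h$ with these same weights.

**Lemma A1.** *For every full-support $\nu$ there is a strictly obedient $Q^\circ\in\mathcal O(\nu)$ with full support.*

*Proof.* For each $a$, the beliefs at which $a$ is uniquely optimal form a nonempty relatively open set. Pick a full-support belief $\beta_a$ in it. For small $\eta>0$, the vector $\nu'=\nu-\eta\sum_a\beta_a$ is nonnegative. Let $a(\omega)$ be optimal in state $\omega$, and set $Q^\circ(\omega,a)=\eta\beta_a(\omega)+\nu'(\omega)\mathbf 1\{a=a(\omega)\}$. ∎

In particular, $d$ and $d_\nu$ are finite. If $Q'$ attains $d(P)\le I$ and $\gamma>0$, then $Q=e^{-\gamma}Q'+(1-e^{-\gamma})Q^\circ$ satisfies

$$Q\text{ is strictly obedient with full support, and }D(P^\varphi\|Q^\varphi)\le I+\gamma.\tag{1}$$

If $d_\nu(P)\le I$, the same argument gives such a $Q$ in $\mathcal O(\nu)$.

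***Proof of Lemma 1.*** For a rational receiver $P_h=Q_h$, so $P_T=Q_T\in\mathcal O(\mu)$. Conversely, given $P\in\mathcal O(\mu)$, draw each $m_t\in A$ independently from $P(\cdot\mid\omega_t)$. Obeying is optimal and yields $P$. ∎

***Proof of Lemma 2.*** Given $h=h_{t-1}$, the pair $(a_t,y_t)$ has law $P_h^\varphi$ under $\mathbb P$ and $Q_h^\varphi$ under $\hat{\mathbb P}$. Pass from the full play to $h_T$, apply the chain rule, and drop $m_t$ from each term. This gives the first inequality in

$$\mathbb E\log Z_T=D(\mathbb P\|\hat{\mathbb P})\ge\sum_t\sum_{h=h_{t-1}}\mathbb P(h)\,D(P_h^\varphi\|Q_h^\varphi)\ge T\,D(P_T^\varphi\|Q_T^\varphi).$$

The second is joint convexity. Since $Q_T\in\mathcal O$, the last term is at least $T\,d(P_T)$. The variables $\frac1T\log Z_T$ are uniformly bounded under $\mathbb P$, so their means tend to $I$.

If the worldview is i.i.d., then $\mathbb E\log Z_T=TI$. If the signal is also real-time, then $\omega_t$ is independent of $h_{t-1}$ under $\hat{\mathbb P}$. Each $Q_h$, and hence $Q_T$, then lies in $\mathcal O(\nu)$. ∎

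***Proof of Theorem 1.*** Necessity follows from Lemma 2 and lower semicontinuity. For sufficiency, let $d(P)\le I$, fix $\gamma\in(0,I/3)$, and take $Q$ as in (1).

**Step 1: the signal.** Put

$$n=\lfloor\sqrt T\rfloor,\qquad r=I+3\gamma,\qquad K=\left\lfloor\frac{(I-3\gamma)T}{rn}\right\rfloor .$$

For $j=1,\dots,K+1$, let $t_j=(j-1)n$ and $w_j=e^{-2\gamma T-rt_j}$. The choice of $K$ gives $w_{K+1}\ge e^{-(I-\gamma)T}$.

For $j\le K$, block $j$ consists of periods $t_j+1,\dots,t_{j+1}$. Define the event $G_j=\{Z_{t_j}\le e^{It_j+\gamma T}\}$ and

$$p_j(\omega^T)=w_j\,\mathbf 1_{G_j}\,Z_{t_j}\prod_{s\in\text{block }j}\frac{Q(\omega_s)}{\hat\mu(\omega_s\mid\omega^{s-1})} .$$

Since $r\ge I$, we have $p_j\le e^{-\gamma T}b^{-n}$. Thus $\sum_{j\le K}p_j\to0$ uniformly in $\omega^T$. Take $T$ large enough that this sum is below 1.

Given $\omega^T$, select scenario $j\in\{1,\dots,K\}$ with probability $p_j$. With the remaining probability, select scenario $K+1$ if $Z_T\ge e^{(I-\gamma)T}$, and scenario 0 otherwise. Messages lie in $A\cup\{\bot\}$ and are independent given the states and the scenario.

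- In scenario 0, every message is $\bot$.
- In scenario $j\in\{1,\dots,K\}$, $m_t$ is drawn from $P(\cdot\mid\omega_t)$ before block $j$ and from $Q(\cdot\mid\omega_t)$ in block $j$. All later messages are $\bot$.
- In scenario $K+1$, every $m_t$ is drawn from $P(\cdot\mid\omega_t)$.

Under the worldview, the joint probability of $\omega^T$ and scenario $j\in\{1,\dots,K\}$ is

$$w_j\mathbf 1_{G_j}\prod_{s\le t_j}\mu(\omega_s)\prod_{s\in\text{block }j}Q(\omega_s)\prod_{s>t_{j+1}}\hat\mu(\omega_s\mid\omega^{s-1}).\tag{2}$$

For scenario $K+1$, it is at most

$$\hat\mu(\omega^T)\,\mathbf 1\{Z_T\ge e^{(I-\gamma)T}\}\le w_{K+1}\prod_{s\le T}\mu(\omega_s).\tag{3}$$

**Step 2: a likely event.** Consider a reference process of i.i.d. triples $(\omega_s,\tilde m_s,\tilde y_s)$ with law $P(\omega,a)\varphi(y\mid\omega,a)$. For this process define

$$o_s=(\tilde m_s,\tilde y_s),\qquad \ell_s=\log\frac{P^\varphi(o_s)}{Q^\varphi(o_s)},\qquad g_j=\Pr(G_j\mid o_1,\dots,o_{t_j}).$$

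We claim that each of the following events has probability tending to 1.

- $E_1$: $|\log Z_t-It|\le\gamma T$ for all $t\le T$.
- $E_2$: $g_j\ge1/2$ for all $j\le K$.
- $E_3$: $\sum_{t_j<s<t}\ell_s\le(I+2\gamma)n$ for all $j\le K$ and all $t$ in block $j$.

For $E_1$, this follows from $\frac1t\log Z_t\to I$ almost surely. Since $E_1\subseteq G_j$, we have $1-g_j\le\Pr(E_1^c\mid o_1,\dots,o_{t_j})$. The right-hand side is a martingale in $j$, so Doob's inequality gives $\Pr(E_2^c)\le2\Pr(E_1^c)$.

Finally, $E_3$ involves at most $T$ sums. Each has at most $n$ bounded i.i.d. terms with mean in $[0,I+\gamma]$. Hoeffding's inequality gives $\Pr(E_3^c)\le Te^{-cn}$ for some $c>0$ independent of $T$. This proves the claim.

Couple true play with the reference process as follows. The states are the same, and the scenario is drawn from $\omega^T$ as in Step 1. In scenario $K+1$, set $m_t=\tilde m_t$, and set $y_t=\tilde y_t$ whenever $a_t=m_t$. All other draws are fresh.

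Let $E$ be the event that $E_1$, $E_2$ and $E_3$ hold and scenario $K+1$ is selected. Since $E_1$ implies $Z_T\ge e^{(I-\gamma)T}$, we have $\Pr(E)\to1$.

**Step 3: the receiver obeys on $E$.** We show by induction that, for large $T$, on $E$ we have $a_t=m_t$ for all $t\le Kn$. Let $t$ lie in block $j$, suppose that he has obeyed so far, and let $m_t=a$. He has observed $o_1,\dots,o_{t-1}$ and $a$.

We compute the $\hat{\mathbb P}$-probability of these observations jointly with each scenario. The probability of his own past actions is a common factor, which we omit. Scenarios $0,\dots,j-1$ have probability zero, because $m_t\ne\bot$. By (2), scenario $j$ has probability

$$w_j\,g_j\,Q(a)\prod_{s\le t_j}P^\varphi(o_s)\prod_{t_j<s<t}Q^\varphi(o_s).$$

Given this scenario and his observations, $\omega_t$ has law $Q(\cdot\mid a)$.

By (2) and (3), each scenario $i>j$ has probability at most $w_i\prod_{s<t}P^\varphi(o_s)$. There are at most $K$ such scenarios, and each has $w_i\le w_je^{-rn}$. On $E$, his odds against scenario $j$ are therefore at most

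$$\frac{Ke^{-rn}\exp\big(\sum_{t_j<s<t}\ell_s\big)}{g_j\,Q(a)}\le\frac{2Ke^{-\gamma n}}{\min_{a'}Q(a')} .$$

This bound does not depend on $t$ or on the history, and it tends to 0. By strict obedience, $a$ is the unique best reply to all beliefs near $Q(\cdot\mid a)$. So for large $T$ he chooses $a$, which completes the induction.

**Step 4: the outcome.** On $E$ we have $(\omega_t,a_t)=(\omega_t,\tilde m_t)$ for all $t\le Kn$, and the latter pair has law $P$. The total variation distance between $P_T$ and $P$ is thus at most

$$1-\frac{Kn}T+\Pr(E^c)\ \longrightarrow\ \frac{6\gamma}{I+3\gamma},$$

for every myopic choice rule. Letting $\gamma$ tend to 0 sufficiently slowly with $T$ gives $P_T\to P$. ∎

***Proof of Proposition 1.*** By the chain rule, $D(P^\varphi\|Q^\varphi)$ equals the relative entropy between the action marginals plus

$$\sum_aP(a)\,D\big(\varphi_a(P(\cdot\mid a))\,\|\,\varphi_a(Q(\cdot\mid a))\big).$$

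Obedience of $Q$ requires only that $Q(\cdot\mid a)\in B_a$ whenever $Q(a)>0$. We may therefore match the action marginals and minimize term by term. This gives the formula for $d$.

Convergence of the optimal payoff follows from Theorem 1, Lemma 2, compactness of $\mathcal P$ and lower semicontinuity of $d$.

The program defining $V(I)$ is convex, and every $P\in\mathcal O(\mu)$ has $d(P)=0<I$. So Slater's condition holds, and Lagrangian duality gives

$$V(I)=\min_{\lambda\ge0}\Big\{\lambda I+\max_{P\in\mathcal P}\,[E_Pv-\lambda d(P)]\Big\}.$$

Each $P$ splits $\mu$ into the beliefs $P(\cdot\mid a)$, so the inner maximum is at most $\operatorname{cav}v_\lambda(\mu)$. Conversely, take a splitting $\mu=\sum_k\tau_k\beta_k$ and actions $a_k$ attaining $v_\lambda(\beta_k)$. By convexity, $P=\sum_k\tau_k\,\beta_k\otimes\delta_{a_k}$ has $d(P)\le\sum_k\tau_kc_{a_k}(\beta_k)$. Hence $E_Pv-\lambda d(P)\ge\sum_k\tau_kv_\lambda(\beta_k)$. ∎

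***Proof of Theorem 2.*** We begin with part (i). Necessity follows from Lemma 2 and lower semicontinuity.

For sufficiency, let $d_\nu(P)\le I$. Take $Q^\circ\in\mathcal O(\nu)$ from Lemma A1 and put $P^\circ(\omega,a)=L(\omega)Q^\circ(\omega,a)$. Under the law $Q^\circ(\omega,a)\varphi(y\mid\omega,a)$, we have $(P^\circ)^\varphi/(Q^\circ)^\varphi=E[L\mid a,y]$. The feedback is not revealing and $Q^\circ$ has full support, so $L$ is not a function of $(a,y)$. Jensen's inequality for the strictly convex function $x\log x$ then gives

$$g:=I-D\big((P^\circ)^\varphi\|(Q^\circ)^\varphi\big)>0 .$$

Fix $\gamma\in(0,g/5)$ and take $Q\in\mathcal O(\nu)$ as in (1). Choose $\varepsilon\in(0,1-e^{-\gamma}]$ so small that $(1-x)Q+xQ'$ is strictly obedient for all $x\in[0,\varepsilon]$ and all laws $Q'$.

**Step 1: the signal.** Let $n=\lceil5\gamma T/g\rceil$ and

$$C_t=\{Z_s\ge e^{Is-\gamma T}\text{ for all }s<t\}.$$

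For $t\le n$, draw $m_t$ from $Q^\circ(\cdot\mid\omega_t)$. For $t>n$, draw it from $P(\cdot\mid\omega_t)$ if $C_t$ holds, and from $Q(\cdot\mid\omega_t)$ otherwise. This signal is real-time, and the receiver obeys in the first $n$ periods.

**Step 2: beliefs.** Let $t>n$ and consider a history along which he has obeyed. Write $o_s=(m_s,y_s)$ and $x_t=\hat{\mathbb P}(C_t\mid h_{t-1})$.

Under $\hat{\mathbb P}$, the state $\omega_t$ is independent of $(C_t,h_{t-1})$. So his prediction of $(\omega_t,m_t)$ is

$$(1-x_t)\,Q(\omega,a)+x_t\,\nu(\omega)P(a\mid\omega).$$

If $x_t\le\varepsilon$, he therefore obeys, and he assigns probability at least $e^{-\gamma}Q^\varphi(o_t)$ to $o_t$.

Suppose that $x_k\le\varepsilon$ for all $n<k<t$. Then

$$\hat{\mathbb P}(h_{t-1})\ge e^{-\gamma T}\prod_{k\le n}(Q^\circ)^\varphi(o_k)\prod_{n<k<t}Q^\varphi(o_k).$$

On $C_t$ the sender has used $P$ in every period after $n$, and $Z_{t-1}\ge e^{I(t-1)-\gamma T}$. Changing measure from $\nu$ to $\mu$ gives

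$$\hat{\mathbb P}(C_t,h_{t-1})\le e^{-I(t-1)+\gamma T}\prod_{k\le n}(P^\circ)^\varphi(o_k)\prod_{n<k<t}P^\varphi(o_k).$$

Dividing the two bounds yields

$$x_t\le\exp\big(\Lambda_{t-1}-I(t-1)+2\gamma T\big),\tag{4}$$

where

$$\Lambda_s=\sum_{k\le n}\log\frac{(P^\circ)^\varphi(o_k)}{(Q^\circ)^\varphi(o_k)}+\sum_{n<k\le s}\log\frac{P^\varphi(o_k)}{Q^\varphi(o_k)} .$$

**Step 3: the outcome.** Consider a reference process of independent triples $(\omega_k,m_k,y_k)$. Their law is $P^\circ(\omega,a)\varphi(y\mid\omega,a)$ for $k\le n$ and $P(\omega,a)\varphi(y\mid\omega,a)$ for $k>n$. Couple true play to agree with it as long as $C_t$ holds and the receiver obeys.

For the reference process and $n\le s\le T$,

$$E\Lambda_s\le n(I-g)+(s-n)(I+\gamma)\le Is-4\gamma T .$$

Apply Hoeffding's inequality and a union bound to $\Lambda_s$ and $\log Z_s$. With probability tending to 1, $C_T$ holds and $\Lambda_s\le Is-3\gamma T$ for all $n\le s\le T$.

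On this event and for large $T$, induction using (4) gives $x_t\le e^{-\gamma T}\le\varepsilon$ for every $t>n$. True play then agrees with the reference process throughout. Hence $P_T$ is within $5\gamma/g+o(1)$ of $P$ in total variation. Letting $\gamma$ tend to 0 slowly proves (i).

We turn to part (ii). Under a real-time signal, the density of $\mathbb P$ with respect to $\hat{\mathbb P}$ on the first $t$ periods is $Z_{t-1}L(\omega_t)$. With revealing feedback, $Z_{t-1}$ is a function of $h_{t-1}$, so it cancels when we condition on that history. Thus $P_h=LQ_h$, and so $P_T=LQ_T$ with $Q_T\in\mathcal O(\nu)$. The set of such outcomes is closed.

Conversely, for $Q\in\mathcal O(\nu)$, draw each $m_t$ independently from $Q(\cdot\mid\omega_t)$. Obeying is optimal and yields $LQ$. ∎

***Proof of Proposition 2.*** (i) The value $V(I)$ is nondecreasing in $I$, which proves sufficiency. For necessity, let $0<I<I'$ and pick a state $\omega^*$ with $0<\mu(\omega^*)<1$. Let the feedback be the state, let $A=\{0,1\}$, and put

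$$v(a,\omega)=a,\qquad u(a,\omega)=a\,(\mathbf 1\{\omega=\omega^*\}-p),\qquad p\in(\mu(\omega^*),1).$$

The only first-best outcome is $\mu\otimes\delta_1$. Its distance $d$ equals $\min\{D(\mu\|\beta):\beta(\omega^*)\ge p\}$, which is the relative entropy between Bernoulli laws with parameters $\mu(\omega^*)$ and $p$. As $p$ varies, this takes every value in $(0,\infty)$. Choose $p$ so that it equals $I'$. Then $V(I)<V(I')=1$.

(ii) Garbling weakly lowers $d$, by the data-processing inequality. With no feedback, $c_a\equiv0$ for every $a$, so $d\equiv0$. Both claims now follow from Theorem 1. ∎

***Proof of Proposition 3.*** (i) Let $P^*\in\mathcal O(\mu)$ attain $V^*$ and let $\bar P\in\mathcal P$ attain $\bar V$. With $Q^\circ$ from Lemma A1, put

$$P=(1-\eta)P^*+\eta\bar P,\qquad Q=(1-\eta)P^*+\eta Q^\circ\in\mathcal O .$$

By joint convexity, $D(P^\varphi\|Q^\varphi)\le\eta\,D\big(\bar P^\varphi\|(Q^\circ)^\varphi\big)$. This is at most $I$ for small $\eta>0$. So $P$ is attainable, and $E_Pv=V^*+\eta(\bar V-V^*)>V^*$.

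(ii) We have $\sum_\sigma\mu(\sigma)L(\sigma,\rho)=1$ for every $\rho$, and $L\not\equiv1$ because $I>0$. Hence $L(\cdot,\rho)$ is nonconstant for some $\rho$, and the feedback is not revealing.

Define $Q^*(\sigma,\rho,a)=\mu(\sigma)P^*(\rho,a)$. It has state marginal $\nu$ and the same law of $(\rho,a)$ as $P^*$. It is therefore obedient and has the same record as $P^*$. Repeat the argument in (i) with $Q=(1-\eta)Q^*+\eta Q^\circ\in\mathcal O(\nu)$, and apply Theorem 2(i).

(iii) With two actions $a\ne a'$, every $P\in\mathcal P$ satisfies

$$\sum_\omega P(\omega,a)\,[u(a,\omega)-u(a',\omega)]=E_Pu-E_\mu u(a',\omega).$$

Thus $P$ is obedient if and only if $E_Pu\ge\max_{a'}E_\mu u(a',\omega)$. Outcomes with a rational receiver are obedient by Lemma 1. An outcome that gives the sender more than $V^*$ is not. ∎
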